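# Width Controls Variation Norm: An Inverse Approximation Theorem for Ridge Superpositions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of ridge functions can be measured by its number of terms or by its variation norm. Maurey's sampling argument turns small norm into small width. We prove the converse for Gaussian inputs, up to a quasi-polynomial loss. Suppose that a bounded $\Lambda$-Lipschitz function on $\mathbb R^d$ is within $\varepsilon$ of a sum of $M$ ridge functions with arbitrary profiles and weights. Then it is within $\varepsilon+\delta$ of a one-hidden-layer ReLU or Brownian network of variation norm $(\Lambda M/\delta)^{O(\log d)}$. Both complexities are characterized by the approximate rank of the kernel $f((x+y)/\sqrt2)$, and the exponent $\log d$ in this characterization is optimal. The proof rests on a refinement of holomorphic hypercontractivity. It is constructive, and finds the network from function values in quasi-polynomial time. We also show that one intermediate superposition saves exponentially many terms on the unit ball, with no restriction on the weights of the competing model.

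## 1 Introduction

Approximation theory for neural networks uses two measures of size. Width counts neurons and ignores their weights. Variation norm adds up the weights and ignores their number. Width is the usual measure in depth separation, while variation norm governs regularization and generalization (Barron, 1993; Bach, 2017).

One comparison is classical: a function of small variation norm is close to a narrow network (Pisier, 1981; Jones, 1992; Barron, 1993). Mohammadigohari (2026) proves this for the Variation Brownian Kernel Ladder (VBKL). Its atoms are chains of univariate profiles applied to one projection, and they are superposed only at the output. At every depth, a finitely supported VBKL model is therefore a sum of ridge functions.

The reverse comparison is harder. Nearly parallel neurons with huge weights can cancel, so the weights of a given narrow network obey no bound. A representation of small norm may have to use different directions. Our question is: *must a regular function with a narrow approximation also have an approximation of small variation norm, and what property of the function decides whether it has either?*

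For Gaussian inputs we answer both parts, up to a quasi-polynomial loss. The deciding property is the decay of the singular values of

$$K_f(x,y)=f\Big(\frac{x+y}{\sqrt2}\Big).$$

**Why this kernel?** If $f$ is a polynomial ridge function of degree less than $k$, then $K_f$ has rank at most $k$, whatever its coefficients. Rank is thus insensitive to cancellation. This is the idea behind Sylvester's catalecticants and the partial-derivative method of Nisan and Wigderson (1996). Our task is to recover a norm bound from a rank bound. On a compact abelian group this is immediate, because the singular values of $f(x+y)$ are the moduli of the Fourier coefficients. In Gaussian space, plane waves are not orthogonal, and the direct argument loses a factor exponential in $d$.

**Hypercontractivity and inverse theorems.** The Bargmann transform turns $K_f$ into a Hankel form on Fock space. Janson, Peetre and Rochberg (1987) characterize such forms with dimension-dependent constants. We instead refine the hypercontractive inequality of Janson (1983) and Carlen (1991). Stability results such as that of Frank, Nicola and Tilli (2023) concern near-equality, whereas we need information when the two sides differ by a large factor. Close analogues on product spaces are the product test of Harrow and Montanaro (2013), its inductive analysis by Soleimanifar and Wright (2022), and the swap-norm inverse theorem of Bhangale, Khot, Liu and Minzer (2024). None of these results is used in the proofs.

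**Weight size and depth separation.** The closest earlier result is due to Vardi and Shamir (2020). Under mild assumptions they replace arbitrary weights by polynomial ones, but the depth grows from $k$ to $3k+3$. Our theorem keeps a single hidden layer. Parkinson et al. (2024) transfer lower bounds from width to norm; we obtain the opposite transfer.

Eldan and Shamir (2016) separate depths two and three with unrestricted weights, under a heavy-tailed distribution. The compactly supported separations of Daniely (2017) and of Safran, Reichman and Valiant (2025) bound the weights. Safran (2026) removes that bound using a support of exponential radius, and asks whether polynomial radius suffices. We show that it does.

**Algorithms.** Bach (2017) identified the search for a good neuron as the computational obstacle in variation spaces. With function queries, Chen, Klivans and Meka (2021) learn exact one-hidden-layer ReLU networks in polynomial time. Diakonikolas et al. (2024) learn multi-index models from arbitrary labels, with an exponent polynomial in the inverse accuracy. Our algorithm requires a Lipschitz target, but no exact model. Like those of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993), it finds a frequency one coordinate at a time.

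**Scope of the results.** The equivalence is proved for the Gaussian measure, and the algorithm chooses its own query points. We do not prove that width and norm are polynomially equivalent. Appendix A shows that such a statement would imply a superexponential lower bound on the Waring rank of the determinant.

The contributions are the following.

1. **Equivalence of complexities.** Width, variation norm and the rank of $K_f$ agree up to an exponent $O(\log d)$.
2. **Refined hypercontractivity.** We prove a high-dimensional interpolation inequality in Fock space whose exponent has optimal order.
3. **Constructive approximation.** A network of controlled norm, competitive with every model of width $M$, can be found in quasi-polynomial time.
4. **Placement of superposition.** On the unit ball, one intermediate superposition is exponentially more efficient than outer superposition of paths of any depth and norm.

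Section 2 gives the definitions, Sections 3 and 4 state the results, and Section 5 concludes. The proofs are in Section 6. Appendix A treats sharpness, and Appendix B contains the supporting lemmas.

| Result | Content |
|---|---|
| Theorem 1 | Width, variation norm and rank are equivalent |
| Theorem 2 | Rank characterizes Fourier norm for bounded functions |
| Theorem 3 | Refined holomorphic hypercontractivity |
| Theorem 4 | Construction from function values |
| Theorem 5 | Exponential separation with unrestricted weights |
| Proposition 1 | Sharpness of the logarithmic exponent |

## 2 Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $X,Y$ be independent with law $\gamma$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of complex $L^2(\gamma)$. The product $z\cdot w=\sum_jz_jw_j$ is bilinear, and $\widehat h(b)=\mathbb E\,h(X)e^{ib\cdot X}$. The letters $C,c$ denote positive absolute constants.

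The Ornstein–Uhlenbeck operator $U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,Y)$ multiplies the degree-$n$ Hermite component $f_n$ by $\rho^n$. A $\Lambda$-Lipschitz function satisfies

$$\sum_n n\|f_n\|^2=\mathbb E|\nabla f(X)|^2\le\Lambda^2. \tag{1}$$

### 2.1 Ridge Superpositions and Their Complexities

A *ridge function* is an element $g(\omega\cdot x)$ of $L^2(\gamma)$ with $|\omega|=1$. The profile $g$ is otherwise arbitrary. Fix either of two dictionaries:

- the ReLU atoms $(\omega\cdot x+b)_+$ with $|\omega|^2+b^2\le1$;
- the constant $1$ together with the Brownian atoms $g(\omega\cdot x)$, where $|\omega|=1$ and $g$ is absolutely continuous with $g(0)=0$ and $\int_{\mathbb R}|g'|^2\le1$.

Every atom is a ridge function of norm at most one. For $\varepsilon>0$, define the following quantities.

- The **width** $M_\varepsilon(f)$ is the least $M\ge1$ such that $f$ is within $\varepsilon$ of a sum of $M$ ridge functions.
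- The **variation norm** $V_\varepsilon(f)$ is the infimum of $\sum_j|c_j|$ over finite combinations $\sum_jc_ju_j$ of atoms within $\varepsilon$ of $f$.
- The **Fourier norm** $B_\varepsilon(f)$ is the same infimum over plane-wave sums $\sum_jc_je^{ib_j\cdot x}$ with $b_j\in\mathbb R^d$.
- The **rank** $R_\varepsilon(f)$ is the least $R\ge1$ such that $K_f$ is within $\varepsilon$, in $L^2(\gamma\otimes\gamma)$, of a kernel of rank at most $R$.

We identify kernels with Hilbert–Schmidt operators on $L^2(\gamma)$. Then $\langle K_f,K_h\rangle_{\rm HS}=\langle f,h\rangle$.

### 2.2 Fock Space

For an entire function $F$ on $\mathbb C^d$ and $p\in\{2,4\}$, set

$$\|F\|_{(p)}^p=\Big(\frac p{2\pi}\Big)^d\int_{\mathbb C^d}|F(z)|^pe^{-p|z|^2/2}\,dz,\qquad \|F\|_{(\infty)}=\sup_z|F(z)|e^{-|z|^2/2}.$$

The Fock space $\mathcal F_d=\{F:\|F\|_{(2)}<\infty\}$ has orthonormal basis $z^\alpha/\sqrt{\alpha!}$, and $\mathcal F_0=\mathbb C$. The Bargmann transform

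$$\mathcal Bf(z)=\mathbb E\,f(X)e^{z\cdot X-z\cdot z/2}$$

maps the normalized Hermite polynomials to this basis. It is therefore unitary, and it commutes with partial derivatives. We also use the Gaussian convolution

$$(f\star h)(x)=\mathbb E\,f\Big(\frac{x+Y}{\sqrt2}\Big)h\Big(\frac{x-Y}{\sqrt2}\Big).$$

## 3 Analytical Properties of Ridge Superpositions

**Theorem 1** (Equivalence of width, variation norm and rank). *Let $f:\mathbb R^d\to[-1,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Let $\varepsilon>0$ and $0<\delta\le1/2$. Then:*

*(i) Width controls rank:* $R_{\varepsilon+\delta}(f)\le2(\Lambda/\delta)^2M_\varepsilon(f)$.

*(ii) Rank controls variation norm:* $V_{\varepsilon+\delta}(f)\le\Lambda^4\big(R_\varepsilon(f)/\delta\big)^{C\log(2d)}$.

*(iii) Variation norm controls width:* $M_{\varepsilon+\delta}(f)\le1+\big(V_\varepsilon(f)/\delta\big)^2$.

*In particular,*

$$V_{\varepsilon+\delta}(f)\le\Big(\frac{\Lambda\,M_\varepsilon(f)}{\delta}\Big)^{C\log(2d)}. \tag{2}$$

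Part (iii) is Maurey's bound. The main new statement is part (ii).

**Remark 1.** Suppose that $\Lambda$ and $1/\delta$ are polynomial in $d$. By (2), a lower bound $\exp(d^{a})$ on variation norm gives a lower bound $\exp(cd^{a}/\log d)$ on width for large $d$. The latter holds for all weights and all square-integrable profiles, and hence for finitely supported VBKL models of every depth. By (ii), each such lower bound is also witnessed by the singular values of $K_f$.

The comparison between rank and norm needs no smoothness when the atoms are plane waves.

**Theorem 2** (Rank and Fourier norm). *For every measurable $f:\mathbb R^d\to[-1,1]$, every $\varepsilon>0$ and $0<\delta\le1/2$,*

$$B_{\varepsilon+\delta}(f)\le\big(R_\varepsilon(f)/\delta\big)^{C\log(2d)},\qquad R_{\varepsilon+\delta}(f)\le1+\big(B_\varepsilon(f)/\delta\big)^2 .$$

Both theorems follow from one inequality.

**Theorem 3** (Refined holomorphic hypercontractivity). *There is an absolute constant $c_0>0$ such that, with $\theta=c_0/\log(2d)$, every $F\in\mathcal F_d$ satisfies*

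$$\|F\|_{(4)}\le2\,\|F\|_{(\infty)}^{\theta}\,\|F\|_{(2)}^{1-\theta}.$$

**Remark 2.** The Janson–Carlen inequality is $\|F\|_{(4)}\le\|F\|_{(2)}$. Hölder's inequality gives the refined form with $\theta=1/2$ and constant $2^{d/4}$. Theorem 3 exchanges this exponential constant for a logarithm in the exponent.

## 4 Constructive Approximation and Placement of Superposition

### 4.1 Construction from Function Values

We count real arithmetic, elementary functions, random draws and evaluations of $f$ at unit cost.

**Theorem 4** (Quasi-polynomial construction). *There is a randomized algorithm with the following property. It receives $M\ge1$, $\Lambda\ge1$, $\delta\in(0,1/2]$ and query access to a $\Lambda$-Lipschitz function $f:\mathbb R^d\to[-1,1]$. With probability at least $0.9$, it returns a finite combination $s$ of atoms such that*

$$\|f-s\|\le\delta+\inf\{\|f-N\|:\ N\text{ is a sum of }M\text{ ridge functions}\}.$$

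*The running time, the number of atoms and their total weight are at most $(\Lambda M/\delta)^{C\log(2d)}$.*

### 4.2 One Intermediate Superposition

Rank arguments also apply on a compact domain. The target below is of the type used by Daniely (2017). We replace his estimate on the size of each neuron by a bound on its rank.

**Theorem 5** (Exponential separation with unrestricted weights). *Let $d=2n$, let $\nu$ be uniform on the unit ball of $\mathbb R^n\times\mathbb R^n$, and let $f(u,v)=\sin(n^2\,u\cdot v)$.*

*(i) On the ball, $f$ is one profile of Brownian norm at most $n^2$, applied to a signed sum of $d$ Brownian atoms. It is uniformly within $\delta$ of a ReLU network with two hidden layers whose width and weights are polynomial in $d/\delta$.*

*(ii) For all large $n$, every sum $N$ of at most $2^{n}$ functions $g_j(\omega_j\cdot x)\in L^2(\nu)$ satisfies $\|f-N\|_{L^2(\nu)}^2\ge1/5$.*

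After rescaling, the target is $1$-Lipschitz on a ball of radius $d^2/4$. This answers the polynomial-radius question of Safran (2026). His stronger question, with constant radius and constant Lipschitz bound, is not settled here.

## 5 Conclusion

For Gaussian inputs and bounded Lipschitz targets, large weights and arbitrary profiles give ridge superpositions at most a quasi-polynomial advantage over norm-controlled ReLU networks. The spectrum of $K_f$ determines the cost of approximation, and function values suffice to construct an approximant. An intermediate superposition, in contrast, can give an exponential advantage. Other input measures, deeper architectures, and the necessity of the logarithm in (2) remain open.

## 6 Proofs

The lemmas cited here are proved in Appendix B, independently of the theorems. The central step is Lemma B4.

### 6.1 Proof of Theorem 1

(i) Let $N$ be a sum of $M=M_\varepsilon(f)$ ridge functions with $\|f-N\|\le\varepsilon$. Let $P$ be the orthogonal projection onto polynomials of degree less than $k=\lceil\Lambda^2/\delta^2\rceil$. By (1), $\|f-Pf\|\le\delta$, so $\|f-PN\|\le\varepsilon+\delta$.

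The $n$-th Hermite polynomial in $\omega\cdot x$ lies in the $n$-th Hermite component of $L^2(\gamma)$. Hence $PN$ is a sum of $M$ polynomial ridge functions of degree less than $k$. Its kernel has rank at most $kM$.

(ii) Apply Theorem 2 with $\delta/3$ in place of $\delta$, and then Lemma B3.

(iii) Suppose that $s=\sum_jc_ju_j$ with $\|u_j\|\le1$ and $\sum_j|c_j|=V$. Draw $J$ indices independently with probabilities $|c_j|/V$, and average the corresponding functions $V(c_j/|c_j|)u_j$. The expected squared distance to $s$ is at most $V^2/J$. Take $J=\lfloor V_\varepsilon(f)^2/\delta^2\rfloor+1$ and $V$ close enough to $V_\varepsilon(f)$.

Finally, (2) follows from (i) and (ii), each applied with $\delta/2$. ∎

### 6.2 Proof of Theorem 2

The kernel of a plane wave has rank one. The sampling argument above therefore gives the second inequality.

For the first, put $R=R_\varepsilon(f)$. Let $\mathcal A$ be the closure of the set of plane-wave sums of total weight at most $B$, and suppose that $\operatorname{dist}(f,\mathcal A)\ge\varepsilon+\delta$. We bound $B$.

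Let $s$ be the point of $\mathcal A$ nearest to $f$. Put $h=(f-s)/\|f-s\|$ and $\beta=\sup_b|\widehat h(b)|$. The point $s$ maximizes $\operatorname{Re}\langle\cdot,h\rangle$ over the convex set $\mathcal A$, and this maximum is $B\beta$. Thus

$$1\ge\operatorname{Re}\langle f,h\rangle\ge\varepsilon+\delta+B\beta .$$

Let $F=\mathcal B(f\star h)$. Lemma B1 gives $\|F\|_{(2)}\le1$ and $\|F\|_{(4)}\ge\delta^2/R$. By Lemma B1(a) and Theorem 3,

$$\sup_w|\mathcal Bf(w)\,\mathcal Bh(w)|e^{-|w|^2}=\|F\|_{(\infty)}\ge\Big(\frac{\delta^2}{2R}\Big)^{1/\theta}.$$

Lemma B2 now gives $\beta\ge\frac15(\delta^2/2R)^{3/\theta}$. Hence $B<5(2R/\delta^2)^{3/\theta}$, which proves the claim. ∎

### 6.3 Proof of Theorem 3

Let $\Phi(F)=\|F\|_{(4)}^4/\|F\|_{(2)}^{4-4\theta}$. Apply Lemma B4 once for each variable. A scalar $a\in\mathcal F_0$ has $\Phi(a)=|a|^{4\theta}$, and the tests of that lemma do not increase $\|\cdot\|_{(\infty)}$. Therefore

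$$\Phi(F)\le\Big(1+\frac1d\Big)^d\sup_{\ell_1,\dots,\ell_d}|\ell_d\cdots\ell_1F|^{4\theta}\le e\,\|F\|_{(\infty)}^{4\theta}.$$

Take fourth roots. ∎

### 6.4 Proof of Theorem 4

By Theorem 1(i) and Lemma B3, it suffices to solve the following problem and then rescale $\delta$. Given $R$ with $R_\varepsilon(f)\le R$, and without knowing $\varepsilon$, find a plane-wave sum within $\varepsilon+2\delta$ of $f$.

Call a quantity *moderate* if it is at most $(\Lambda R/\delta)^{C\log(2d)}$. Fixed powers of $d$ are moderate. Every number estimated below is the mean of a random variable that we can sample and that has moderate second moment. Only moderately many estimates are made. By Chebyshev's inequality, moderately many samples make all of them correct to any prescribed inverse-moderate accuracy, with probability at least $0.95$.

**Step 1: the search problem.** Let $s$ be a plane-wave sum whose length, coefficients and frequencies are moderate. Put $h=f-s$, and suppose that

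$$\delta\le\|h\|\le1,\qquad\operatorname{Re}\langle f,h\rangle\ge(\varepsilon+\delta)\|h\|. \tag{3}$$

Steps 2 and 3 find, in moderate time, a frequency $b'$ with $|b'|\le\Xi$ and $|\widehat h(b')|\ge1/\Xi$. Here $\Xi\ge\delta^{-2}$ is moderate and does not depend on $s$.

**Step 2: removing the variables.** Let $F=\mathcal B(f\star h)$. By Lemma B1, $\|F\|_{(2)}\le1$ and $\Phi(F)\ge\phi:=(\delta^4/R)^4$. Set $\tau=(\phi/e^2)^{1/(4\theta)}$, so that $1/\tau$ is moderate. Since $\|G\|_{(4)}\le\|G\|_{(2)}$,

$$\|G\|_{(2)}\le1\ \text{ and }\ \Phi(G)\ge\phi/e^2\quad\Longrightarrow\quad\|G\|_{(2)}\ge\|G\|_{(4)}\ge\tau. \tag{4}$$

Both norms of $G=\ell_j\cdots\ell_1F$ can be estimated. Indeed, under $\mathcal B$ a test $\ell_i$ becomes integration against an explicit function $\psi_i$ of one variable, with $\|\psi_i\|\le1$. This function is a sum of two exponentials times shifted Hermite polynomials. Thus $G=\mathcal Bg$, where

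$$g(y)=\mathbb E\,(f\star h)(X_1,\dots,X_j,y)\prod_{i\le j}\psi_i(X_i).$$

One evaluation each of $f$ and $h$ gives an unbiased estimate of $g(y)$ with second moment at most $\sup|h|^2$. The numbers $\|G\|_{(2)}^2=\|g\|^2$ and $\|G\|_{(4)}^4=\|g\star g\|^2$ are means of products of two and four values of $g$ or $\bar g$. We use an independent estimate for each factor.

The first derivatives of $F$ have moderate norm, by Lemma B1(a) and the product rule. The same holds for $G$, because tests are contractions acting on other variables. By Lemma B5, a fixed list of moderately many tests approximates every $\ell G$ to within $c\tau^4/d$.

At each stage, estimate $\|\ell G\|_{(2)}^2$ and $\|\ell G\|_{(4)}^4$ to this accuracy for all $\ell$ in the list. Discard those whose second estimate is below $\tau^4/2$, and choose the largest estimated $\Phi$ among the rest. By Lemma B4 and (4), each stage loses at most a factor $(1+1/d)^2$ in $\Phi$. Hence $\Phi\ge\phi/e^2$ throughout, and finally $|\ell_d\cdots\ell_1F|\ge\tau$.

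**Step 3: extracting a frequency.** By (6) below, $|\ell_d\cdots\ell_1F|\le\mathbb E|F(Z)|e^{-|Z|^2/2}$. Here $Z$ has independent coordinates, each drawn from a known mixture of two uniform measures on circles. The integrand is at most one, so it is at least $\tau/2$ with probability at least $\tau/2$.

Repeated sampling and estimation therefore find a point $w=Z/\sqrt2=a+ib$ with

$$|\mathcal Bf(w)\mathcal Bh(w)|e^{-|w|^2}\ge\tau/4 .$$

We repeat often enough that all such searches succeed with probability at least $0.95$. The first inequality of Lemma B5, applied to $\mathcal Bf$ in each variable, gives $|w_j|\le4(\Lambda+1)/\tau$.

By Lemma B2, some $t$ with $t^2\le\log(C/\tau^3)$ satisfies $|\widehat h(b+ta)|\ge c\tau^3$. Since $\widehat h$ is $1$-Lipschitz, a grid search over $t$ finds $b'$. If (3) fails, we run the procedure with the same time limit and use $b'=0$ whenever it produces no frequency of length at most $\Xi$.

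**Step 4: iteration.** Start from $s=0$ and put $\kappa=1/(4\Xi^2)$. In each round, find $b'$ and consider the five candidates

$$(1-\delta^2/4)s,\qquad s+\frac{i^j}{2\Xi}e^{-ib'\cdot x}\quad(j=0,1,2,3).$$

Estimate to within $\kappa/4$ how much each decreases $\|f-s\|^2$. Accept one whose estimate is at least $\kappa/2$, and stop if there is none. At most $4/\kappa$ candidates are accepted. Thus $s$ stays moderate, $\|h\|\le1$, and $\|s\|\le2$.

Suppose that $\|h\|>\varepsilon+2\delta$. If $\operatorname{Re}\langle s,h\rangle\le-\delta\|h\|$, the first candidate gives a decrease of at least $\delta^4/4\ge\kappa$. Otherwise (3) holds, because $\operatorname{Re}\langle f,h\rangle=\|h\|^2+\operatorname{Re}\langle s,h\rangle$. One of the other four candidates then gives a decrease of at least $(2^{-1/2}-\frac14)\Xi^{-2}\ge\kappa$. The algorithm therefore stops only when $\|h\|\le\varepsilon+2\delta$. ∎

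### 6.5 Proof of Theorem 5

(i) With $q(t)=t^2/2$,

$$u\cdot v=\sum_{j=1}^n\Big[q\Big(\frac{u_j+v_j}{\sqrt2}\Big)-q\Big(\frac{u_j-v_j}{\sqrt2}\Big)\Big].$$

Extend $q$ constantly outside $[-1,1]$, and $\sin(n^2t)$ constantly outside $[-\frac12,\frac12]$. Their derivatives have $L^2(\mathbb R)$ norms at most $1$ and $n^2$. Piecewise-linear interpolation of these two profiles gives the ReLU network.

(ii) Condition on $|u|$ and $|v|$. With probability $1-o(1)$ we have $\lambda:=n^2|u||v|\ge n^2/4$. The directions $\hat u,\hat v$ are independent and uniform on the sphere, and for almost all radii each summand of $N$ is square-integrable in them.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. For $k\ge n$ and large $n$, its dimension satisfies $N_k\ge\binom{2n-2}{n-2}\ge3^n$.

Each summand of $N$ depends on one projection of $\hat u$ and one projection of $\hat v$. Its component in $\mathcal H_k\otimes\mathcal H_k$ is invariant under the stabilizers of these two directions. It is therefore a multiple of a product of two zonal harmonics. Consequently, the component of $N$ has rank at most $2^n$.

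By the Funk–Hecke formula, the component of $f$ is a multiple $a_kI$ of the identity. Its squared distance from matrices of rank at most $2^n$ is $a_k^2(N_k-2^n)$ for $k\ge n$. The conditional squared error is thus at least

$$\big(1-(2/3)^n\big)\sum_{k\ge n}a_k^2N_k=\big(1-(2/3)^n\big)\min_{\deg p<n}\int|\sin(\lambda t)-p(t)|^2\,w(t)\,dt .$$

Here $w$ is the density of $\hat u\cdot\hat v$. It is unimodal, with maximum $O(\sqrt n)$.

Divide the line into periods $I$ of $\sin(\lambda t)$, of length $l=2\pi/\lambda$. On all but at most $n$ of them, $p$ does not change sign. On such a period the sine has the opposite sign half of the time, so $\int_I|\sin(\lambda t)-p|^2dt\ge l/4$. Unimodality gives $\sum_Il\min_Iw\ge1-2l\max w$. The minimum above is therefore at least

$$\tfrac14\big(1-(n+2)\,l\max w\big)=\tfrac14-O(n^{-1/2}).$$

Averaging over the radii completes the proof. ∎

## Appendix A. Sharpness of the Logarithmic Exponent

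The Waring rank $\mathrm{WR}_n$ is the least number of $n$-th powers of complex linear forms whose sum is the $n\times n$ determinant. The determinant is a standard example of a tensor with large nuclear norm (Derksen, 2016). We turn it into a bounded Lipschitz target.

**Proposition 1** (The determinant). *Let $d=n^2$ and $\varepsilon=1/(64n)$. There is a $\sqrt{8n}$-Lipschitz function $f:\mathbb R^d\to[-1,1]$ with*

$$R_\varepsilon(f)\le4^n,\qquad M_\varepsilon(f)\le(n+1)\mathrm{WR}_n,\qquad\min\{V_{2\varepsilon}(f),B_{2\varepsilon}(f)\}\ge\varepsilon\,n^{n/2}.$$

*Hence the exponent in Theorem 1(ii) and Theorem 2 cannot be $o(\log d)$. A constant exponent in (2) would imply $\mathrm{WR}_n\ge n^{cn}$ for large $n$.*

*Proof.* Let $\Delta=\det/\sqrt{n!}$. It has norm one and lies in the $n$-th Hermite component. The squared determinant of a Gaussian matrix is distributed as a product of independent variables $\chi_1^2,\dots,\chi_n^2$. Thus $\mathbb E\Delta^4=(n+1)(n+2)/2\le3n^2$.

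Let $\Delta'$ be $\Delta$ clipped to $[-16n,16n]$, so that $\|\Delta-\Delta'\|\le1/8$. Put $\rho=1-1/(8n)$ and $f=U_\rho\Delta'/(16n)$. Then $|f|\le1$, and Gaussian integration by parts gives $|\nabla f|\le(1-\rho^2)^{-1/2}\le\sqrt{8n}$. Since $1-\rho^n\le1/8$, we have $\|f-4\varepsilon\Delta\|\le\varepsilon$.

The Laplace expansion writes $\det(x+y)$ as a sum of $\binom{2n}n\le4^n$ products of minors. This bounds the rank. The real part of the $n$-th power of a complex linear form is a binary form in two real linear forms. It is a combination of at most $n+1$ real $n$-th powers, which bounds the width.

For a unit vector $\omega\in\mathbb R^{n\times n}$, the inner product of $\Delta$ with the normalized $n$-th Hermite polynomial in $\omega\cdot x$ is $\det\omega$. Moreover $|\det\omega|\le n^{-n/2}$. Hence $|\langle u,\Delta\rangle|\le n^{-n/2}\|u\|$ for every ridge function $u$. If $\|f-s\|\le2\varepsilon$, then $|\langle s,\Delta\rangle|\ge\varepsilon$. So $s$ has total weight at least $\varepsilon n^{n/2}$. ∎

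## Appendix B. Internal Lemmas

**Lemma B1** (Convolution identities). *Let $f,h\in L^2(\gamma)$.*

*(a) One has $\|f\star h\|\le\|f\|\|h\|$ and $\mathcal B(f\star h)(\sqrt2w)=\mathcal Bf(w)\mathcal Bh(w)$. Consequently, $\|\mathcal Bf\|_{(4)}^4=\|f\star f\|^2\le\|f\|^4$.*

*(b) One has $\|K_fK_h^*\|_{\rm HS}=\|f\star h\|$.*

*(c) If $\|f\|,\|h\|\le1$, $R_\varepsilon(f)\le R$ and $\operatorname{Re}\langle f,h\rangle\ge(\varepsilon+\delta)\|h\|$, then $\|\mathcal B(f\star h)\|_{(4)}\ge\delta^2\|h\|^2/R$.*

*Proof.* (a) The function $f\star h$ is the conditional expectation of $f(X)h(Y)$ given $(X+Y)/\sqrt2$. This gives the first two statements. The third follows by a change of variables.

(b) Let $X,X',Y,Y'$ be independent. Expanding the square gives

$$\|K_fK_h^*\|_{\rm HS}^2=\mathbb E\,f\Big(\frac{X+Y}{\sqrt2}\Big)h\Big(\frac{X'+Y'}{\sqrt2}\Big)\,\overline{f\Big(\frac{X+Y'}{\sqrt2}\Big)h\Big(\frac{X'+Y}{\sqrt2}\Big)}.$$

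The two pairs of arguments have the same sum. Their differences are proportional to $(X-X')\pm(Y-Y')$, so they are independent of each other and of that sum. Conditioning on the sum gives $\|f\star h\|^2$.

(c) Choose an orthogonal projection $P$ of rank at most $R$ with $\|K_f-PK_f\|_{\rm HS}\le\varepsilon$. Put $k=f\star h$. Then

$$\delta\|h\|\le|\operatorname{tr}(PK_fK_h^*)|\le\sqrt R\,\|K_fK_h^*\|_{\rm HS}=\sqrt R\,\|k\|.$$

On the other hand, (a) and (b) give

$$\|k\|^2=\mathbb E\,\overline{K_k(X,Y)}f(X)h(Y)\le\|K_k\|_{\rm op}\le\|K_kK_k^*\|_{\rm HS}^{1/2}=\|\mathcal Bk\|_{(4)}.\qquad∎$$

**Lemma B2** (From complex points to real frequencies). *Let $|f|\le1$, $\|h\|\le1$ and $w=a+ib$. Put $\sigma=|\mathcal Bf(w)\mathcal Bh(w)|e^{-|w|^2}$. Then*

$$\beta:=\sup_{t\in\mathbb R}e^{-t^2}|\widehat h(b+ta)|\ge\sigma^3/5 .$$

*Proof.* By the definition of $\mathcal B$ and the bound on $f$,

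$$\sigma=e^{-2|a|^2}\,|\mathbb Efe^{w\cdot X}|\,|\mathbb Ehe^{w\cdot X}|\le e^{-3|a|^2/2}\,|\mathbb Ehe^{w\cdot X}|.$$

The entire function $\Psi(\zeta)=e^{(\zeta-1)^2}\,\mathbb E\,he^{(\zeta a+ib)\cdot X}$ is bounded on the strip $0\le\operatorname{Re}\zeta\le3/2$. On the left edge, $|\Psi|\le e\beta$. On the right edge, Cauchy–Schwarz gives $|\Psi|\le e^{1/4+9|a|^2/4}$. The three-lines theorem yields $|\Psi(1)|\le e^{1/2}\beta^{1/3}e^{3|a|^2/2}$. Hence $\sigma^3\le e^{3/2}\beta\le5\beta$. ∎

**Lemma B3** (From plane waves to atoms). *Let $f,\Lambda,\delta$ be as in Theorem 1. Let $s$ be a sum of $J$ plane waves of total weight at most $B$, where $B\ge1$. Then an explicit combination of atoms is within $\|f-s\|+2\delta/3$ of $f$ and has total weight at most $C(B\Lambda/\delta^2)^4$. It uses at most $CJ(B\Lambda/\delta^2)^2$ atoms.*

*Proof.* Put $H=3\Lambda/\delta$ and $\rho=1-H^{-2}$. Since $(1-\rho^n)^2\le n(1-\rho)$, inequality (1) gives $\|f-U_\rho f\|\le\delta/3$. Thus $\operatorname{Re}U_\rho s$ is within $\|f-s\|+\delta/3$ of $f$. It is a combination, of total weight at most $B$, of ridge functions with profiles

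$$g(t)=e^{-(1-\rho^2)\lambda^2/2}\cos(\rho\lambda t+\varphi).$$

These profiles satisfy $|g|,|g'|\le H$.

Let $T=\lceil9BH/\delta\rceil$. Interpolate $g$ linearly on $[-T,T]$ with mesh $1/T$, and extend constantly. The pointwise error is at most $H/T+2H|t|/T$, so the $L^2$ error is at most $3H/T\le\delta/(3B)$.

The interpolant is a constant plus at most $H\sqrt{2T}$ times a Brownian atom. It is also a constant plus $2T^2+1$ ReLUs, with coefficients at most $2H$ and biases at most $T$ in absolute value. In either dictionary its weight is at most $10HT^3$. ∎

**Tests.** Regard $F\in\mathcal F_n$ as an $\mathcal F_{n-1}$-valued function of its first variable, and write $F(\zeta)=\sum_m[F]_m\zeta^m/\sqrt{m!}$. The weighted translation

$$W_zF(\zeta)=F(\zeta+z)e^{-\zeta\bar z-|z|^2/2}$$

preserves all three Fock norms. The product $W_zW_w$ equals $W_{z+w}$ up to a unimodular constant. Define

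$$\ell_{z,0}F=[W_zF]_0=e^{-|z|^2/2}F(z),\qquad\ell_{z,m}F=\frac{[W_zF]_m}{2\sqrt m}\quad(m\ge1). \tag{5}$$

A *test* is a map $\alpha\ell_{z,m}+\alpha'\ell_{z',m'}$ with $|\alpha|+|\alpha'|\le1$. Tests are contractions for $\|\cdot\|_{(2)}$.

Cauchy's formula on $|\zeta|=\sqrt m$, together with $m!(e/m)^m\le e\sqrt m\le4m$, shows that

$$\ell_{z,m}F=\frac1{2\pi}\int_0^{2\pi}\chi(\varphi)\,\ell_{z+\sqrt me^{i\varphi},\,0}F\,d\varphi,\qquad|\chi|\le1, \tag{6}$$

where $\chi$ does not depend on $F$. Hence tests are also contractions for $\|\cdot\|_{(\infty)}$.

**Lemma B4** (Removal of one variable). *There is an absolute constant $c_0>0$ with the following property. Let $\theta=c_0/\log(2d)$ and $\Phi(F)=\|F\|_{(4)}^4/\|F\|_{(2)}^{4-4\theta}$, with $\Phi(0)=0$. Then, for all $n\ge1$ and $F\in\mathcal F_n$,*

$$\Phi(F)\le\Big(1+\frac1d\Big)\sup_{\ell\ \mathrm{a\ test}}\Phi(\ell F).$$

*Proof.* We take $c_0$ small enough that $\theta\le1/4$. By homogeneity, assume that $\|F\|_{(2)}=1$.

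**Step 1: normalization.** Put $Q(z)=\|F(z)\|_{(2)}^2e^{-|z|^2}$. Then $Q\le1$ by Cauchy–Schwarz, and $\frac1\pi\int_{\mathbb C}Q=1$. Approximation by polynomials shows that $Q$ vanishes at infinity. The set of tests is invariant under composition with weighted translations, so we may assume that $Q$ is maximal at $0$.

Write $F_m=[F]_m$ and $p_m=\|F_m\|_{(2)}^2$, so that $\sum_mp_m=1$. Put $\eta=1-p_0$. Maximality gives

$$\max Q=1-\eta,\qquad F_0\perp F_1\ \text{ in }\mathcal F_{n-1}.$$

Let $S>0$ be the supremum in the statement. Let $\mu$ be the measure on $\mathbb C^{n-1}$ with density $S^{-1}(2/\pi)^{n-1}e^{-2|w|^2}$. By the definition of $S$,

$$\int|G|^4d\mu\le t^{4\theta}\|G\|_{(2)}^{4-4\theta}\quad\text{whenever }G=t\,\ell F\text{ for some test }\ell\text{ and }t>0. \tag{7}$$

Let $\mathbb E_z$ denote the mean over $z\in\mathbb C$ with density $\frac2\pi e^{-2|z|^2}$. The monomials are orthogonal for this mean, and $\mathbb E_z|z|^{2m}=m!\,2^{-m}$. We must show that

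$$J:=\mathbb E_z\int|F(z)|^4d\mu\le1+\frac1d .$$

**Step 2: a bound for large $\eta$.** Expanding $F(z)\otimes F(z)$ in powers of $z$ gives

$$I:=\frac2\pi\int Q^2=\sum_{N\ge0}\Big\|\sum_{j=0}^N\sqrt{2^{-N}\tbinom Nj}\;F_j\otimes F_{N-j}\Big\|^2 ,$$

where the norm is that of the Hilbert tensor product. For $N\ge1$, the unit vector $\big(\sqrt{2^{-N}\binom Nj}\big)_{j}$ is orthogonal to the unit vector $(\sqrt N,-1,0,\dots,0)/\sqrt{N+1}$. By Bessel's inequality and $F_0\perp F_1$, the $N$-th term is at most

$$\sum_jp_jp_{N-j}-\frac{\|\sqrt NF_0\otimes F_N-F_1\otimes F_{N-1}\|^2}{N+1}\le\sum_jp_jp_{N-j}-\frac{p_0p_N}2 .$$

Hence $I\le1-\eta(1-\eta)/2$. Also $I\le2\max Q=2(1-\eta)$. Using the first bound for $\eta\le3/4$ and the second otherwise, we get $I\le1-\eta/8$.

Now apply (7) to $e^{-|z|^2/2}F(z)$ with $t=1$, and then use Hölder's inequality:

$$J\le\frac2\pi\int Q^{2-2\theta}\le4^{\theta}I^{1-2\theta}\le4^\theta(1-\eta/8)^{1/2}. \tag{8}$$

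**Step 3: expansion for small $\eta$.** Put $r(z)=F(z)-F_0$, and define

$$A=\int|F_0|^4d\mu,\quad D_m=\int|F_0F_m|^2d\mu,\quad D=4\sum_{m\ge1}2^{-m}D_m,\quad E=\mathbb E_z\int|r(z)|^4d\mu .$$

In $F^2=F_0^2+(2F_0r+r^2)$, the bracket vanishes at $z=0$, so it is orthogonal to $F_0^2$. Since $\mathbb E_z\int|2F_0r|^2d\mu=D$,

$$J\le A+(\sqrt D+\sqrt E)^2 .$$

Apply (7) to $F_0$ with $t=1$, and to $F_m$ with $t=2\sqrt m$. Together with Cauchy–Schwarz, this gives

$$A\le(1-\eta)^{2-2\theta},\qquad D_m\le(4m)^\theta p_m^{1-\theta}. \tag{9}$$

The function $\|r(z)\|_{(2)}^2e^{-|z|^2}$ is at most $\eta$ and has integral $\pi\eta$. Applying (7) to $e^{-|z|^2/2}r(z)$ with $t=2$ therefore gives $E\le4\eta^{2-2\theta}$.

Thus $D\le C\eta^{3/4}$ and $E\le4\eta^{3/2}$. For an absolute constant $C_1\ge1$, we obtain

$$J\le A+D+C_1\eta^{9/8},\qquad J\le1+C_1\eta^{1/2}. \tag{10}$$

Fix $\eta_0\in(0,1/30]$ with $C_1\eta_0^{1/8}\le1/10$. If $\eta\ge\eta_0$, then (8) gives $J\le1$ once $c_0$ is small. If $\eta\le(C_1d)^{-2}$, then (10) gives $J\le1+1/d$.

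**Step 4: the intermediate range.** It remains to treat $(C_1d)^{-2}<\eta<\eta_0$. Write $o(1)$ for quantities that tend to zero with $c_0$, uniformly in $d$, $n$ and $F$. In this range $\eta^{-\theta}=1+o(1)$. This is the only place where the factor $1/\log(2d)$ is needed.

The weighted arithmetic–geometric mean inequality gives $p_m^{1-\theta}\le\eta^{-\theta}(p_m+\theta\eta)$. For $m\ge2$, the numbers $4\cdot2^{-m}(4m)^\theta$ are at most $8^\theta$ and have bounded sum. So (9) gives

$$4\sum_{m\ge2}2^{-m}D_m\le\eta-p_1+o(1)\eta. \tag{11}$$

For $m=1$, the bound (9) is too weak, and we amplify $F_1$ instead. Put

$$G=F_0+e^{i\varphi}\eta^{-1/2}F_1,\qquad x=p_1/\eta\in[0,1].$$

Then (7) applies with $t=3\eta^{-1/2}$, and $F_0\perp F_1$ gives $\|G\|_{(2)}^2\le1+x$. The mean of $|G|^4$ over $\varphi$ is at least $|F_0|^4+4|F_0F_1|^2/\eta$. Therefore

$$A+4D_1/\eta\le(1+o(1))(1+x)^2\le1+3x+o(1).$$

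It follows that $2D_1\le\frac\eta2(1-A)+\frac32p_1+o(1)\eta$. Adding (11) and using $p_1\le\eta$, we obtain

$$A+D\le A(1-\eta/2)+2\eta+o(1)\eta .$$

Finally, (9) gives $A\le1-2\eta+2\eta^2+o(1)\eta$. By (10),

$$J\le1-\frac\eta2+3\eta^2+\frac\eta{10}+o(1)\eta\le1$$

when $c_0$ is small enough. ∎

**Lemma B5** (Discretization of tests). *Let $\|G\|_{(2)}\le1$ and $\|\partial G\|_{(2)}\le L$, where $L\ge1$ and $\partial$ is the derivative in the first variable. Then*

$$|z|\,\|\ell_{z,m}G\|_{(2)}\le L+1,\qquad\|W_wG-G\|_{(2)}\le(2L+1)|w| .$$

*For $0<\xi\le1/2$, there is an explicit list of at most $(L/\xi)^C$ tests, independent of $G$, such that every $\ell G$ is within $\xi$ of $\ell'G$ for some $\ell'$ in the list.*

*Proof.* We have $\bar z\,W_zG=W_z\partial G-\partial W_zG$ and $[\partial H]_m=\sqrt{m+1}\,[H]_{m+1}$. Taking $m$-th coefficients and using (5) gives the first inequality.

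The derivative of $t\mapsto W_{tw}G$ is $W_{tw}(w\,\partial G-\bar w\,\zeta G)$. Moreover $\|\zeta G\|_{(2)}^2=\|\partial G\|_{(2)}^2+\|G\|_{(2)}^2$. This gives the second inequality.

In a test, terms with $m>C/\xi^2$ or $|z|>CL/\xi$ may therefore be dropped, at total cost $\xi/2$. Round the remaining points $z$ to a grid of mesh $c\xi/L$, absorbing the resulting phases into the coefficients. Then round the coefficients toward zero on a grid of mesh $c\xi$. ∎
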